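# Client Heterogeneity Erodes the Stability of Selective State Space Models: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for federated training of selective state space models (SSMs) treat the recurrent stability factor $\rho$, the heterogeneity of the clients, and the sequence length $S$ as separate quantities. We show that heterogeneity forces $\rho$ toward one, even when every client draws i.i.d. tokens. For a one-layer selective SSM with bounded weights and any two distinct clients, a stability margin $1-\rho\ge S^{-1/2}$ costs excess loss $\Theta(1-\rho)$. For a Mamba2-style layer, we prove that every stationary point that improves on the best bigram predictor by $g$ nats has $1-\rho\le C/\sqrt{gS}$. The constant depends only on the smallest token probability, and not on the weights, the state size, or the number of clients. The exponent of $S$ is optimal. Consequently, on long sequences, FedAvg and FedProx with small steps leave any fixed bounded stable set once they outperform the bigram predictor. The main tool is an exact token deletion identity, which also gives lower bounds on the memory of non-diagonal linear recurrences of any width.

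## 1 Introduction

Selective SSMs such as Mamba and Mamba2 (Gu and Dao, 2024; Dao and Gu, 2024) summarize a sequence in a state that is multiplied by an input-dependent gate at every token. The largest gate value $\rho$ determines how long information can survive in this state, namely about $1/(1-\rho)$ steps.

Piaseczny et al. (2026) derived convergence bounds for FedAvg (McMahan et al., 2017) and FedProx (Li et al., 2020) on these models. They assume that all iterates stay in a bounded set on which $\rho<1$. Their rate has no explicit dependence on the sequence length. It involves $(1-\rho)^{-8}$, $(1-\rho)^{-12}$, and a separate measure of client heterogeneity.

**Research Gap.** The factor $\rho$ is learned, so the data may decide its value. A client whose tokens are independent needs no memory when it trains alone. A shared model, however, is not told which client it is serving, and can only infer this from the context. This suggests a question that, to our knowledge, has not been studied:

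> ***If no client needs memory on its own, can the shared model keep a stability margin? If not, how small a margin must training end with?***

**Contributions.** We answer this question for next-token prediction with memoryless clients.

- **The cost of a stability margin:** For the exact layer of Piaseczny et al., we prove matching bounds $\Theta(1-\rho)$ on the excess loss of any two-client federation (Theorem 4.3).
- **A square-root law for stationary points:** For a Mamba2-style layer, every stationary point with a fixed gain over the bigram predictor has $1-\rho=\mathcal O(S^{-1/2})$. No bound on the weights is needed, and the rate is attained (Theorems 4.6 and 4.7). We deduce that FedAvg and FedProx leave bounded stable sets (Corollary 4.8).
- **A token deletion identity:** We compute one directional derivative of the loss exactly, for every token-indexed linear recurrence (Lemma 4.5). This extends the conclusion beyond diagonal models (Theorem 4.9).

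## 2 Related Work

**Memory and Stability in SSMs.** Stable recurrences approximate long-memory targets poorly (Wang and Li, 2024). Song (2026) turns this into a necessary rate at which $\rho$ must approach one for an algebraically decaying target. Closest to our work, Arda et al. (2026) show that one-layer SSMs with fixed transitions have optimal cumulative regret of order $\sqrt S$ for in-context linear regression, attained at decay $1-\Theta(S^{-1/2})$. The square-root scale, and its explanation as a balance between cold-start bias and variance, thus already appear there. These results concern the best representable predictor. Ours allow input-dependent transitions and cross-entropy loss, and constrain all stationary points, including saddles and poor local minima.

On the training side, Bondaschi et al. (2026) observe empirically that Mamba learns gates near one on random Markov chains. Tong et al. (2026) analyze how a global gate escapes a memorization plateau in a reduced model of retrieval.

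**Heterogeneity and Persistence.** In econometrics, ignoring parameter differences across units or periods is known to push fitted autoregressive and GARCH models toward a unit root (Pesaran and Smith, 1995; Hillebrand, 2005). We study a counterpart of this effect.

**Techniques.** Interpolating a recurrent update with the identity is the averaged form of zoneout (Krueger et al., 2017), and is the time rescaling of Tallec and Ollivier (2018). We differentiate along this interpolation as in Russo's formula. The proof of Theorem 4.3 uses a test function in the spirit of the Cramér–Rao bound. We use standard concentration and information inequalities freely (Boucheron et al., 2013).

## 3 System Model

**State Space Model.** Tokens are one-hot vectors in $\mathbb R^D$, which we identify with elements of $[D]$. Let $W_\Delta\in\mathbb R^{D\times D}$, $W_B,W_C\in\mathbb R^{N\times D}$, and $A\in(-\infty,0)^N$. With $h_0=0$ and $\Delta_t=\operatorname{Softplus}(W_\Delta x_t)$, the state evolves as

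$$h_t=\exp(A\Delta_t^\top)\odot h_{t-1}+(W_Bx_t)\Delta_t^\top\operatorname{diag}(x_t),\tag{1}$$

where the exponential is taken entrywise. We consider two layers built on (1).

- **Plain layer:** The logits are $y_t=h_t^\top W_Cx_t$. This is the model of Piaseczny et al. (2026), with the one-hot inputs of their synthetic experiments.
- **Mamba2-style layer:** All entries of $A$ equal one scalar, and $y_t=(W_Zx_t)\odot(h_t^\top W_Cx_t)+W_Ux_t$ with trainable $W_Z,W_U\in\mathbb R^{D\times D}$. This adopts the scalar transition, the output gate (taken to be linear), and the residual branch of Mamba2.

In both cases, $W$ denotes the tuple of all parameters.

**Distributed Optimization Environment.** There are $K$ clients with weights $p_k>0$ that sum to one. Unless stated otherwise, expectations draw a client $k\sim p$ and then a sequence $x_1,\dots,x_{S+1}$ from that client. Write $\pi_t=\operatorname{softmax}(y_t)$ and $\ell(y,x)=-\log\operatorname{softmax}(y)_x$. The global objective is

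$$f(W)=\frac1S\sum_{t=1}^SL_t,\qquad L_t=\mathbb E\,\ell(y_t,x_{t+1}).$$

In round $r$ of FedAvg, each client starts at $W^r$ and takes $E$ SGD steps of size $\eta$ on fresh mini-batches. The server then averages the results with weights $p_k$. FedProx adds $\mu(W-W^r)$ to every local gradient.

## 4 Theoretical Analysis

We first bound the loss that a stability margin costs, and then turn to stationary points and training. Complete proofs are in Appendices A–F.

**Definition 4.1 (Memory Length).** Let $\Delta_{d,x}=\operatorname{Softplus}((W_\Delta)_{d,x})$. The stability factor and memory length of $W$ are

$$\rho=\max_{n,d,x}\exp(A_n\Delta_{d,x}),\qquad \tau=\frac1{1-\rho}.$$

Following Piaseczny et al., $\mathcal S_{\gamma,\delta}$ is the set where all $A_n\le-\gamma$ and all $\Delta_{d,x}\ge\delta$, for given $\gamma,\delta>0$. On this set, $\rho\le e^{-\gamma\delta}$.

**Assumption 4.2 (Memoryless Clients).** We have $D\ge3$. Client $k$ draws its tokens i.i.d. from a distribution $q_k$ whose entries are all at least $\nu>0$.

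We compare $f$ with two baselines. The first is $\sum_kp_kH(q_k)$, the loss of a predictor that knows the client. The second is $f_{\rm bi}=H(x_2\mid x_1)\le\log D$, the loss of the best bigram predictor for the pooled data. The *excess loss* and the *gain* are

$$\mathcal E(W)=f(W)-\sum_kp_kH(q_k),\qquad g(W)=f_{\rm bi}-f(W).$$

### 4.1 The Cost of a Stability Margin

**Theorem 4.3 (Cost of a Stability Margin).** *Suppose Assumption 4.2 holds and $q_1\ne q_2$. The constants below may depend on $N$ and on the federation, but not on $S$.*

1. *For every $M$ there is $c>0$ such that every plain layer with $\|W_\Delta\|_2,\|A\|_2\le M$ and $\tau\le cS$ satisfies $\mathcal E\ge c/\tau$.*
2. *If $K=2$, there are $M_0$ and $C$ such that, for every $\tau\ge2$, some plain layer with memory length $\tau$ and all block norms at most $M_0$ satisfies $\mathcal E\le C(1/\tau+\tau/S)$.*

*Discussion.* For two clients, $M\ge M_0$, large $S$, and $2\le\tau\le\sqrt S$, the best excess loss is therefore $\Theta(1-\rho)$. Any layer within these norm bounds that is $\mathcal O(S^{-1/2})$-optimal has $\tau=\Omega(\sqrt S)$. On a stable set containing such a layer, the factors $(1-\rho)^{-8}$ and $(1-\rho)^{-12}$ of Piaseczny et al. are at least of order $S^4$ and $S^6$. This does not contradict their bounds. It shows that the sequence length enters them through $\rho$.

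### 4.2 A Token Deletion Identity

Both layers are *token-indexed linear recurrences*, meaning that they have the form

$$h_t=\bar A(x_t)h_{t-1}+\bar b(x_t),\qquad y_t=\bar C(x_t)h_{t-1}+u(x_t),\tag{2}$$

with a fixed initial state $h_0$. In (2), the matrices $\bar A(x)$ may have any size and need not commute.

**Definition 4.4 (Slowing and Influence).** The *$\lambda$-slowed* version of (2) replaces $\bar A(x)$ by $(1-\lambda)I+\lambda\bar A(x)$ and $\bar b(x)$ by $\lambda\bar b(x)$. We write $\dot f$ for the derivative of its objective at $\lambda=1$. For $j<t$, let $\pi_t^{(j)}$ be the prediction made from $x_1,\dots,x_t$ after deleting $x_j$. The *influence* is

$$\mathcal I=\frac1S\sum_{t=1}^S\mathcal I_t,\qquad\mathcal I_t=\sum_{j<t}\mathbb E\,\mathrm{KL}\big(\pi_t\,\|\,\pi_t^{(j)}\big).$$

**Lemma 4.5 (Token Deletion Identity).** *If each client's tokens are i.i.d., then every recurrence (2) satisfies*

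$$\dot f=\mathcal I-(f-L_S).\tag{3}$$

*For the Mamba2-style layer, $\dot f=\langle\nabla f(W),V(W)\rangle$, where $V$ is a continuous vector field that depends on neither $S$ nor the data.*

*Discussion.* The difference $f-L_S$ measures how much better the model predicts the last token than an average one. At a stationary point, it equals the influence exactly. For a fixed stable model, $f-L_S\to0$ as $S\to\infty$, whereas $\mathcal I$ does not vanish if the model uses its context. Slowing the recurrence then lowers the loss. The identity also holds for each client separately, so in this limit the clients agree on the direction.

### 4.3 Stationary Points and Federated Training

**Theorem 4.6 (Square-Root Law).** *Suppose Assumption 4.2 holds. There is a constant $C_\nu$, depending only on $\nu$, such that every Mamba2-style layer satisfies, for every $S\ge1$,*

$$g\le C_\nu\left(\sqrt{\tau\max(\dot f,0)}+\frac{\tau^2}{S}\right).\tag{4}$$

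*In particular, every stationary point of $f$ with $g>0$ has*

$$1-\rho\le\sqrt{\frac{C_\nu}{gS}}.$$

*Proof sketch and discussion.* Let $\sigma$ be the size of the fluctuations of the logits within one client. The logits can differ between clients by at most $\mathcal O(\sigma\sqrt\tau)$ on average, which bounds the gain. The effect of the zero initial state gives $f-L_S=\mathcal O(\sigma\tau^{3/2}/S)$. The main step is the bound $\mathcal I=\Omega(\sigma^2)$. It must hold for arbitrary weights, so we have to exclude both cancellation between channels and saturation of the softmax. Identity (3) then bounds $\sigma$.

The rate cannot be improved.

**Theorem 4.7 (Sharpness).** *Let $D=3$, and take six equally weighted clients whose distributions are the permutations of $(1,2,4)/7$. For every $N$ and all large $S$, the Mamba2-style layer has a stationary point with $\tau=\Theta(\sqrt S)$, $\mathcal E=\mathcal O(S^{-1/2})$, and $g=\Theta(1)$.*

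Inequality (4) holds at all parameter values, so it also constrains training trajectories.

**Corollary 4.8 (FedAvg and FedProx Leave Stable Sets).** *Suppose Assumption 4.2 holds. Fix $\gamma,\delta,M,g_0>0$ and $\mu\ge0$, where $\mu=0$ means FedAvg. Let $\mathcal W$ consist of the Mamba2-style layers in $\mathcal S_{\gamma,\delta}$ with all block norms at most $M$. There are $c,C>0$, independent of $S$, $\eta$, $E$, and the batch size, with the following property. If*

$$S\ge C,\qquad\eta E\le c,\qquad W^0\in\mathcal W,\qquad g(W^0)\ge g_0,$$

*then, with probability at least $1-e^{-c/(\eta E)}$, some local iterate leaves $\mathcal W$ within $C/(\eta E)$ rounds.*

*Whenever two clients differ, one can choose $\gamma,\delta,M,g_0$ and $W^0\in\mathcal W$ so that $g(W^0)\ge g_0$ for all $S\ge2$.*

### 4.4 General Linear Recurrences

For the general model (2), we replace Definition 4.1 by a condition on the outputs. We call the model *$(B,\rho)$-fading* if, for every $m\ge0$, any two prefixes that end in the same $m+1$ tokens give logits with $\|y-y'\|_\infty\le B\rho^m$. We again put $\tau=1/(1-\rho)$. If all $\|\bar A(x)\|_2\le\rho<1$, the condition holds with $B=2\max_x\|\bar C(x)\|_2\sup\|h_t\|_2$.

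**Theorem 4.9 (Arbitrary Width and Transitions).** *Consider a $(B,\rho)$-fading recurrence (2) with $\dot f\le0$.*

1. *Under Assumption 4.2, every integer $m\ge0$ satisfies*
$$\nu g\le2B\rho^m+2\nu^{-2m-1}\sqrt{2DB\tau/S}.$$
2. *Suppose instead that each client draws i.i.d. tokens from its own $q\sim\operatorname{Dirichlet}(\beta_1,\dots,\beta_D)$, and that $f$ averages over this population. Then*
$$g\cdot\min_d\beta_d\le2\tau\sqrt{B\log(eS)/S}+B\tau/S.$$

*Discussion.* For fixed $B$ and fixed positive gain, the two parts give $\tau=\Omega(\log S)$ and $\tau=\Omega(\sqrt{S/\log S})$, respectively. The condition $\dot f=0$ holds at the stationary points of any parameterization in which slowing is a differentiable curve. Examples include (2) with freely trainable per-token diagonal gates and inputs, and (2) with the delta rule, where slowing rescales the write strength.

## 5 Conclusion

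Heterogeneity alone prevents a selective SSM from being both uniformly stable and nearly optimal. For a Mamba2-style layer, it forces memory of order at least $\sqrt S$ at every stationary point with a fixed gain, and this order is attained.

*Limitations and outlook.* Our results are theoretical, and concern one layer and tokens that are i.i.d. within a client. The plain layer is not closed under slowing, and we do not know whether the square-root law holds at all of its stationary points. Corollary 4.8 does not say whether the stability margin or the norm bound fails first. We do not claim that Theorem 4.9 is sharp.

# Appendix

## A Auxiliary Lemmas

**Normal form.** Put $a_{n,d}(x)=\exp(A_n\Delta_{d,x})$. By (1), $(h_t)_{n,d}=(W_B)_{n,d}\Delta_{d,d}\,v_{t,n,d}$, where

$$v_{t,n,d}=a_{n,d}(x_t)v_{t-1,n,d}+\mathbf 1\{x_t=d\},\qquad v_{0,n,d}=0.$$

Both layers therefore have logits $y_{t,d}=\sum_nw_{n,d}(x_t)v_{t-1,n,d}+u_d(x_t)$ for suitable coefficients. In the Mamba2-style layer, $a$ and $v$ do not depend on $n$, and this becomes

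$$y_{t,d}=w_d(x_t)v_{t-1,d}+u_d(x_t).\tag{5}$$

Writing $\hat w_d(x)=(W_Z)_{d,x}(W_B^\top W_C)_{d,x}\Delta_{d,d}$, the coefficients in (5) are

$$w_d(x)=\hat w_d(x)a_d(x),\qquad u_d(x)=(W_U)_{d,x}+\hat w_d(x)\mathbf 1\{x=d\}.$$

**Reversed time.** Given the client $k$, let $X,X^+,z_1,z_2,\dots$ be i.i.d. with law $q_k$. We write $\mathbb E_k$ for expectation given $k$. Let $y^{[s]}$ and $\pi^{[s]}$ be the logits and prediction produced by the prefix $(z_s,\dots,z_1,X)$. Then $L_{s+1}=\mathbb E\,\ell(y^{[s]},X^+)$. Moreover, $\mathcal E$ is the average over $0\le s<S$ of

$$\mathcal E_{s+1}:=\mathbb E\,\mathrm{KL}(q_k\|\pi^{[s]}).$$

**Lemma A.1 (Scalar Recurrences).** *Fix $d\in[D]$ and $a:[D]\to(0,\rho]$. For $0\le s\le\infty$, let*

$$P_j=\prod_{i=1}^ja(z_i),\qquad v^{[s]}=\sum_{j=1}^sP_{j-1}\mathbf 1\{z_j=d\}.$$

*Define $\alpha_k=\mathbb E_ka(z_1)$, $m_k=q_{k,d}/(1-\alpha_k)$, and $\xi_k(x)=\mathbf 1\{x=d\}-(1-a(x))m_k$.*

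1. *We have $\mathbb E_k\xi_k(z_1)=0$, and $\xi_k(d)>0>\xi_k(x)$ for $x\ne d$. For every token sequence,*
$$v^{[\infty]}=m_k+\sum_{j\ge1}P_{j-1}\xi_k(z_j).\tag{6}$$
2. *We have $v^{[\infty]}-v^{[s]}=P_s\tilde v\in[0,\tau\rho^s]$. Given the client, $\tilde v$ is a copy of $v^{[\infty]}$ that is independent of $z_1,\dots,z_s$.*
3. *We have $\mathbb E_k(v^{[s]}-m_k)^2\le2\tau/\nu^2+2\tau^2\rho^{2s}$.*

**Proof of Lemma A.1:** The mean and signs of $\xi_k$ follow from the definitions. Equation (6) follows from the telescoping sum $\sum_jP_{j-1}(1-a(z_j))=1$. Part 2 follows by factoring $P_s$ out of the tail. Under client $k$, the summands in (6) are martingale differences, and $|\xi_k|\le1/\nu$. Their sum thus has variance at most $\tau/\nu^2$. Together with part 2, this gives part 3. ∎

Write $\operatorname{osc}(y)=\max_dy_d-\min_dy_d$.

**Lemma A.2 (Softmax Estimates).** *Let $\pi,\pi'$ be the softmax vectors of $y,y'$, and let $q$ be a distribution with entries at least $\nu$.*

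1. *$|\ell(y,x)-\ell(y',x)|\le2\|y-y'\|_\infty$ and $\|\pi-\pi'\|_1\le\|y-y'\|_\infty$.*
2. *$\sum_xq_x\ell(y,x)\ge\nu\operatorname{osc}(y)$.*
3. *If $\omega=\operatorname{osc}(y-\log q)$, then $\frac\nu{12}\min(\omega^2,\omega)\le\mathrm{KL}(q\|\pi)\le\omega^2/8$.*

**Proof of Lemma A.2:** Part 1 follows by differentiating along the segment from $y$ to $y'$. For part 2, keep only a token with the smallest logit.

For part 3, let $R$ be $y-\log q$ centered under $q$, so that $\mathrm{KL}(q\|\pi)=\log\mathbb E_qe^R$. The upper bound is Hoeffding's lemma. If $\omega\le1$, the lower bound follows from $e^R\ge1+R+R^2/3$ and $\mathbb E_qR^2\ge\nu\omega^2/2$. Convexity along the ray through $R$ gives the case $\omega>1$. ∎

**Lemma A.3 (Resampling the Past).** *Let $\tilde\pi^{[s]}$ be the prediction of (2) for the same client and the same $X$, with $z_1,z_2,\dots$ resampled independently. Then*

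$$\mathbb E\|\pi^{[s]}-\tilde\pi^{[s]}\|_1\le\min\left(2\sqrt{D\,\mathcal I_{s+1}},\;2\sqrt{2\mathcal E_{s+1}}\right).$$

**Proof of Lemma A.3:** The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F_j$ does not depend on $z_j$. Apply it coordinatewise, given $(k,X)$, with $F_j$ the prediction after deleting $z_j$. Pinsker's inequality then yields $\mathbb E\|\pi^{[s]}-\tilde\pi^{[s]}\|_2^2\le4\mathcal I_{s+1}$, which implies the first bound. For the second, compare both predictions with $q_k$ and apply Pinsker's inequality. ∎

## B Cost of a Stability Margin Proof

**Proof of Theorem 4.3, part 1:** Here $\lesssim$ hides constants that depend on $M$, $N$, and the federation. We condition on $X=1$ throughout. For $d\ne d'$ and $k\in\{1,2\}$, put

$$Y_k^{[s]}=y_d^{[s]}-y_{d'}^{[s]}-\log(q_{k,d}/q_{k,d'}).$$

Lemma A.2 gives $\mathbb E_k\min(|Y_k^{[s]}|^2,|Y_k^{[s]}|)\lesssim\mathcal E_{s+1}$. Splitting according to whether $|Y_k^{[s]}|\le1$, every bounded random variable $Z$ satisfies

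$$|\mathbb E_k[ZY_k^{[s]}]|\lesssim\|Z\|_{L^2}\sqrt{\mathcal E_{s+1}}+\|Z\|_{L^\infty}\mathcal E_{s+1},\tag{7}$$

with norms taken under client $k$.

*Step 1: Passing to an infinite past.* Call the distinct values of $\mathbb E_ka_{n,i}(z_1)$, for $k\le2$, $n\le N$, and $i\le D$, the *nodes*. There are at most $2ND$ of them. They lie in $[\alpha_{\min},\rho]$, where $\alpha_{\min}=\exp(-M\operatorname{Softplus}(M))$. With $J=\lceil\tau\rceil$, define

$$R(\alpha)=\prod_{\text{nodes }\alpha'}\frac{\alpha^J-(\alpha')^J}{1-(\alpha')^J}=\sum_lR_l\alpha^l.$$

This polynomial vanishes at the nodes, satisfies $R(1)=1$, and has degree $\lesssim\tau$. Since $\rho^J\le1/e$, we also have $\sum_l|R_l|\le3^{2ND}$.

Let $Z$ depend only on $z_1,\dots,z_{J'}$, where $J'\lesssim\tau$, and put $b_s=\mathbb E_k[ZY_k^{[s]}]$. By Lemma A.1(2), for $s\ge J'$ the difference $b_s-b_\infty$ is a fixed linear combination of the $s$-th powers of the nodes. Hence $b_\infty=\sum_lR_lb_{s+l}$.

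Average this equality over $J'\le s<S-\deg R$. When $\tau\le cS$ with $c$ small, this range has at least $S/2$ elements. By (7) and Jensen's inequality,

$$|\mathbb E_k[ZY_k^{[\infty]}]|\lesssim\|Z\|_{L^2}\sqrt{\mathcal E}+\|Z\|_{L^\infty}\mathcal E.\tag{8}$$

*Step 2: Separating two channels.* For a channel $i$ and $\alpha\in(0,1]$, let $\mathsf A_i(\alpha)\le0$ be the unique solution of $\sum_xq_{1,x}e^{\mathsf A_i\Delta_{i,x}}=\alpha$. For $\alpha<1$, set

$$\omega_i(x;\alpha)=\frac{1-e^{\mathsf A_i(\alpha)\Delta_{i,x}}}{1-\alpha},\qquad\Xi_i(x;\alpha)=\mathbf 1\{x=i\}-q_{1,i}\,\omega_i(x;\alpha),$$

$$\theta_i(\alpha)=\frac{q_{2,i}}{\sum_xq_{2,x}\omega_i(x;\alpha)}-q_{1,i}.$$

By the implicit function theorem, $\mathsf A_i$ is smooth in $(\alpha,W_\Delta)$. Cancelling one factor $\mathsf A_i$ from the numerator and denominator shows that $\omega_i$ extends to a smooth positive function up to $\alpha=1$. Consequently, $\Xi_i(i;\alpha)>0>\Xi_i(x;\alpha)$ for all $x\ne i$ and $\alpha\in(0,1]$. For the gate $a_{n,i}$ and its node $\alpha=\mathbb E_1a_{n,i}(z_1)$, the quantities in Lemma A.1 are

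$$\xi_1=\Xi_i(\cdot\,;\alpha),\qquad m_2-m_1=\theta_i(\alpha)/(1-\alpha).\tag{9}$$

Fix three distinct tokens $d,d',d''$. Define functions $\psi_d(\alpha)$ and $\psi_{d''}(\alpha)$ by the system

$$\psi_d\,\Xi_d(d)+\psi_{d''}\,\Xi_d(d'')=\theta_d,\qquad\psi_d\,\Xi_{d'}(d)+\psi_{d''}\,\Xi_{d'}(d'')=0.\tag{10}$$

Its matrix has sign pattern $\begin{pmatrix}+&-\\-&-\end{pmatrix}$, so its determinant is negative. The solutions are therefore smooth. By compactness, their derivatives of order at most $2ND$ are bounded uniformly over $\alpha\in[\alpha_{\min},1]$ and $\|W_\Delta\|_2\le M$.

*Step 3: The test function.* For $x\in\{d,d''\}$, let $Q_x$ be the polynomial that interpolates $\psi_x$ at the nodes. By Newton's divided difference formula, its degree and coefficients are $\lesssim1$. The coefficients of $(1-R(\alpha))/(1-\alpha)$ are partial sums of those of $1-R$. Thus

$$Q_x(\alpha)\frac{1-R(\alpha)}{1-\alpha}=\sum_{j\ge1}\phi_{x,j}\alpha^{j-1}$$

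is a polynomial of degree $\lesssim\tau$ with $|\phi_{x,j}|\lesssim1$. It equals $\psi_x(\alpha)/(1-\alpha)$ at every node. Define

$$Z=\sum_{j\ge1}\sum_{x\in\{d,d''\}}\phi_{x,j}\left(\frac{\mathbf 1\{z_j=x\}}{q_{1,x}}-1\right).$$

Under client 1, $Z$ is a sum of $\lesssim\tau$ independent, centered, bounded terms. Hence $\|Z\|_{L^2}\lesssim\sqrt\tau$ and $\|Z\|_{L^\infty}\lesssim\tau$.

By (6), any scalar recurrence satisfies $\mathbb E_1[v^{[\infty]}\mid z_j=x]-m_1=\alpha_1^{j-1}\xi_1(x)$. Together with (9) and (10), this shows that $\mathbb E_1[Zv^{[\infty]}]$ equals $m_2-m_1$ for every state of channel $d$, and equals zero for every state of channel $d'$. By (8),

$$|\mathbb E_2y_d^{[\infty]}-\mathbb E_1y_d^{[\infty]}|=|\mathbb E_1[ZY_1^{[\infty]}]|\lesssim\sqrt{\tau\mathcal E}+\tau\mathcal E.$$

This holds for every $d$. Combining it with (8) for $Z=1$ and $k=1,2$, we obtain, for all $d\ne d'$,

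$$\left|\log\frac{q_{1,d}}{q_{1,d'}}-\log\frac{q_{2,d}}{q_{2,d'}}\right|\lesssim\sqrt{\tau\mathcal E}+\tau\mathcal E.$$

Since $q_1\ne q_2$, the left side is positive for some pair. Therefore $\tau\mathcal E\gtrsim1$. ∎

**Proof of Theorem 4.3, part 2:** Put $o_{k,d}=(1-q_{k,d})/q_{k,d}$. We claim that there are numbers $\beta$, $\kappa_d$, and $b_d>0$ with

$$\frac{\kappa_d}{1+b_do_{k,d}}=\beta+\log q_{k,d}\qquad(k=1,2).$$

If $q_{1,d}=q_{2,d}$, take $b_d=1$. Otherwise, the two equations are compatible for

$$b_d=\frac{\log q_{1,d}-\log q_{2,d}}{\beta(o_{2,d}-o_{1,d})+o_{2,d}\log q_{2,d}-o_{1,d}\log q_{1,d}}.$$

This is positive for large $\beta$, because $o_{2,d}-o_{1,d}$ has the sign of the numerator.

Set $\Delta_{d,d}=1$, $\Delta_{d,x}=b_d$ for $x\ne d$, and all $A_n=-\epsilon$. Choose $\epsilon$ so that the memory length is $\tau$, which gives $\epsilon\asymp1/\tau$. Let the first rows of $W_B$ and $W_C$ be $(\epsilon\kappa_d)_d$ and $(1,\dots,1)$, and let all other rows vanish. All block norms are then bounded independently of $\tau\ge2$.

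We have $y_{t,d}=\kappa_d\epsilon v_{t,1,d}$, and in channel $d$ we have $\epsilon m_k=(1+b_do_{k,d})^{-1}+\mathcal O(\epsilon)$. Lemma A.1(3) gives

$$\mathbb E_k(y_{t,d}-\beta-\log q_{k,d})^2\lesssim1/\tau+\rho^{2t}.$$

Apply Lemma A.2(3) and average over $t$. ∎

## C Token Deletion Identity Proof

**Proof of Lemma 4.5:** Give each position $j<t$ its own slowing parameter $\lambda_j$. The output $y_t$ is affine in each $\lambda_j$, and setting $\lambda_j=0$ deletes $x_j$. Writing $y_t^{(j)}$ for the logits after this deletion, we obtain

$$\partial_\lambda y_t\big|_{\lambda=1}=\sum_{j<t}\big(y_t-y_t^{(j)}\big).$$

Since $\ell(y,x)=\log\sum_de^{y_d}-y_x$, a direct calculation gives

$$\langle\nabla_y\ell(y,x),y-y'\rangle=\mathrm{KL}(\pi\|\pi')+\ell(y,x)-\ell(y',x).$$

Deleting $x_j$ from $(x_1,\dots,x_{t+1})$ leaves a sequence with the law of $(x_1,\dots,x_t)$. Hence $\mathbb E\,\ell(y_t^{(j)},x_{t+1})=L_{t-1}$, and for $t\ge2$,

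$$\partial_\lambda L_t\big|_{\lambda=1}=\mathcal I_t+(t-1)(L_t-L_{t-1}).$$

For $t=1$, both the derivative and $\mathcal I_1$ vanish. Summation by parts gives $\sum_{t=2}^S(t-1)(L_t-L_{t-1})=S(L_S-f)$, which proves (3).

In the normal form (5), slowing is equivalent to replacing $(a,w,u)$ by $(a^\lambda,\lambda w,u)$, where $a^\lambda=1-\lambda+\lambda a$. For $\lambda$ near one, these gates lie in $(0,1)$. Keep $W_B$, $W_C$, and the scalar $A$ fixed, and set

$$\Delta^\lambda_{d,x}=\frac{\log a_d^\lambda(x)}{A},\qquad(W_Z^\lambda)_{d,x}=(W_Z)_{d,x}\frac{\lambda\,a_d(x)\Delta_{d,d}}{a_d^\lambda(x)\Delta^\lambda_{d,d}}.$$

Invert Softplus to obtain $W_\Delta^\lambda$, and adjust the diagonal of $W_U$ so that $u$ is unchanged. The resulting parameter $W^\lambda$ realizes the slowed model and is smooth in $(W,\lambda)$. Take $V(W)=\partial_\lambda W^\lambda|_{\lambda=1}$. ∎

## D Square-Root Law Proofs

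**Proof of Theorem 4.6:** Here implicit constants depend only on $\nu$. Note that $D\le1/\nu$. We may assume that

$$f\le\log D\qquad\text{and}\qquad\tau^{3/2}\le c_1S\tag{11}$$

for a small constant $c_1=c_1(\nu)$. If the first condition fails, then $g<0$. If the second fails, then $g\le\log D\lesssim\tau^2/S$.

Apply Lemma A.1 to each channel $d$ of (5), adding $d$ as a subscript. Define

$$\varepsilon_d=\max_x(1-a_d(x)),\qquad\varepsilon_d'=\max_{x\ne d}(1-a_d(x)),\qquad\sigma=\max_{x,d}\frac{|w_d(x)|\,\varepsilon_d'}{\varepsilon_d^{3/2}}.$$

Then $1/\tau\le\varepsilon_d'\le\varepsilon_d\le1$. If $\sigma=0$, the model is a bigram predictor and $g\le0$, so assume $\sigma>0$.

For every client and every $i\ge1$, we have $\nu\varepsilon_d\le1-\mathbb E_k[a_d(z_1)^i]\le i\varepsilon_d$. Using also that $\xi_{k,d}$ has mean zero and is negative away from $d$, we obtain

$$m_{k,d}\asymp\frac1{\varepsilon_d},\qquad\xi_{k,d}(d)\asymp\max_{x\ne d}|\xi_{k,d}(x)|\asymp\frac{\varepsilon_d'}{\varepsilon_d}.\tag{12}$$

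Summing geometric series also gives

$$\sum_{j\ge0}\mathbb E_kP_{d,j}\asymp\sum_{j\ge0}\mathbb E_kP_{d,j}^2\asymp\sum_{j\ge0}\big(\mathbb E_kP_{d,j}^4\big)^{1/2}\asymp\frac1{\varepsilon_d}.\tag{13}$$

*Step 1: The effect of the initial state.* By Lemma A.1(2), the quantity

$$U_s:=\mathbb E\|y^{[\infty]}-y^{[s]}\|_1=\mathbb E\sum_d|w_d(X)|\,m_{k,d}\,\alpha_{k,d}^s$$

is nonincreasing in $s$. Its average $\bar U=\frac1S\sum_{s<S}U_s$ satisfies

$$\bar U\lesssim\frac1S\max_{x,d}\frac{|w_d(x)|}{\varepsilon_d^2}\le\frac\sigma S\max_d\frac1{\varepsilon_d'\sqrt{\varepsilon_d}}\le\frac{\sigma\tau^{3/2}}S.\tag{14}$$

Let $L_\infty=\mathbb E\,\ell(y^{[\infty]},X^+)$. Lemma A.2(1) and $U_{S-1}\le\bar U$ give

$$|f-L_\infty|\le2\bar U,\qquad|f-L_S|\le4\bar U.\tag{15}$$

*Step 2: The gain.* Consider the bigram logits $\bar y_d(x)=w_d(x)m_{1,d}+u_d(x)$. Equation (6) holds for every token sequence, so we may use its version for client 1 under any client $k$. By (12) and (13), this gives

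$$\mathbb E_k|v_d^{[\infty]}-m_{1,d}|\lesssim\varepsilon_d'/\varepsilon_d^2.$$

Hence $\mathbb E\|y^{[\infty]}-\bar y(X)\|_\infty\lesssim\sigma\sqrt\tau$. The loss of $\bar y$ is at least $f_{\rm bi}$, so (11), (14), and (15) imply

$$g\lesssim\sigma\sqrt\tau+\bar U\lesssim\sigma\sqrt\tau.\tag{16}$$

*Step 3: Channels cannot cancel.* Let $(x^*,d)$ attain the maximum defining $\sigma$. Let $d''\ne d$ attain the maximum defining $\varepsilon_d'$, and choose $d'\notin\{d,d''\}$. Condition on $X=x^*$ and on any client, whose index we suppress. By (6), the difference $Y=y_d^{[\infty]}-y_{d'}^{[\infty]}$ has the martingale expansion

$$Y-\mathbb EY=\sum_{j\ge1}\Big[w_d(x^*)P_{d,j-1}\xi_d(z_j)-w_{d'}(x^*)P_{d',j-1}\xi_{d'}(z_j)\Big].$$

The values $\xi_d(d)$ and $\xi_d(d'')$ have opposite signs, while $\xi_{d'}(d)$ and $\xi_{d'}(d'')$ are both negative. Therefore every real $b$ satisfies

$$\max_{x\in\{d,d''\}}|\xi_d(x)+b\,\xi_{d'}(x)|\ge\min\big(\xi_d(d),|\xi_d(d'')|\big)\gtrsim\varepsilon_d'/\varepsilon_d.$$

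The conditional variance of the $j$-th increment is thus $\gtrsim w_d(x^*)^2P_{d,j-1}^2(\varepsilon_d'/\varepsilon_d)^2$. By (13), $\operatorname{Var}Y\gtrsim\sigma^2$.

Martingale differences $G_j$ satisfy $\|\sum_jG_j\|_{L^4}^2\lesssim\sum_j\|G_j\|_{L^4}^2$, by the square function inequality (Burkholder, 1973) and Minkowski's inequality. With (12) and (13), this gives $\|Y-\mathbb EY\|_{L^4}\lesssim\sigma$.

Let $\tilde Y$ come from an independently resampled past. The Paley–Zygmund inequality, applied to $(Y-\tilde Y)^2$, yields a constant $c_2=c_2(\nu)>0$ such that

$$\Pr\big(|Y-\tilde Y|\ge c_2\sigma\big)\ge c_2\qquad\text{for every client}.\tag{17}$$

*Step 4: The softmax cannot saturate.* Let $\mathbb E^*$ draw $k\sim p$, set $X=x^*$, and draw two independent pasts. By (17) and Lemma A.2(2),

$$\sigma\lesssim\mathbb E^*|Y|\le\mathbb E^*\operatorname{osc}(y^{[\infty]})\le\nu^{-2}L_\infty\le\nu^{-2}(\log D+2\bar U).$$

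By (11) and (14), $\bar U\lesssim c_1\sigma$. For small $c_1$, we conclude that $\sigma\lesssim1$ and $\mathbb E^*\operatorname{osc}(y^{[\infty]})\lesssim1$.

Markov's inequality now gives a constant $C_2=C_2(\nu)$ with the following property. With probability at least $c_2/2$, the event in (17) holds and both logit vectors have oscillation at most $C_2$. On this event, all predicted probabilities are at least $e^{-C_2}/D$. Since $Y=\log\pi_d^{[\infty]}-\log\pi_{d'}^{[\infty]}$, it follows that

$$c_2\sigma\le|Y-\tilde Y|\le De^{C_2}\|\pi^{[\infty]}-\tilde\pi^{[\infty]}\|_1.$$

Every client produces $X=x^*$ with probability at least $\nu$. Hence $\mathbb E\|\pi^{[\infty]}-\tilde\pi^{[\infty]}\|_1\gtrsim\sigma$. Truncating both pasts to length $s$ changes this expectation by at most $2U_s$. Averaging over $s$ and absorbing $\bar U\lesssim c_1\sigma$, we obtain from Lemma A.3 and Jensen's inequality that

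$$\sigma^2\lesssim\min(\mathcal I,\mathcal E)\qquad\text{whenever (11) holds}.\tag{18}$$

*Step 5: Applying the identity.* By (3), (14), (15), and (18),

$$\sigma^2\lesssim\max(\dot f,0)+\sigma\tau^{3/2}/S.$$

Therefore $\sigma\lesssim\sqrt{\max(\dot f,0)}+\tau^{3/2}/S$, and (16) gives (4). At a stationary point, $\dot f=0$ by Lemma 4.5. ∎

**Proof of Theorem 4.7:** Regard $f$ as a function of the coefficients $(a,w,u)$ in (5). Every such triple with gates in $(0,1)$ is realized by a Mamba2-style layer. Indeed, take $A=-1$ and $W_B^\top W_C=\mathbf 1\mathbf 1^\top$, and solve for $W_\Delta,W_Z,W_U$. By the chain rule, it suffices to find a stationary triple.

For $\vartheta=(b,\kappa_0,\kappa_1,u_0)$ and $\epsilon>0$, consider the triples

$$\big(1-a_d(x),\,w_d(x),\,u_d(x)\big)=\begin{cases}(\epsilon,\ \epsilon\kappa_0,\ 0),&x\ne d,\\(b\epsilon,\ \epsilon\kappa_1,\ u_0),&x=d.\end{cases}$$

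These are all the triples that are invariant under relabeling the tokens, up to a common shift of the logits that leaves $f$ unchanged. The objective is invariant under relabeling, so its gradient at such a triple is invariant too. A critical point within this family is therefore a stationary triple. This is the principle of symmetric criticality (Palais, 1979).

Given the client $k$ and the token $X=x$, the mean $\bar y$ of $y^{[\infty]}$ does not depend on $\epsilon$. Writing $\chi_b(q)=q/(1+(b-1)q)$, it is

$$\bar y_d=\kappa_0\chi_b(q_{k,d})\quad(d\ne x),\qquad\bar y_x=\kappa_1\chi_b(q_{k,x})+u_0.$$

Let $F(\vartheta)=\mathbb E\,\mathrm{KL}(q_k\|\operatorname{softmax}\bar y)$. If $F(\vartheta)=0$, comparing the two channels other than $x$ shows that

$$\chi_b(\tfrac17)=\frac1{6+b},\qquad\chi_b(\tfrac27)=\frac2{5+2b},\qquad\chi_b(\tfrac47)=\frac4{3+4b}$$

form an arithmetic progression with difference $(\log2)/\kappa_0$. This forces $b=9/2$, where the values are $2/21,3/21,4/21$. Channel $x$ then forces $\kappa_1=\kappa_0$ and $u_0=0$. Conversely, these values give $F=0$. Thus $F$ has the unique zero

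$$\vartheta^*=(9/2,\ 21\log2,\ 21\log2,\ 0).$$

Let $\mathcal B$ be the closed unit ball around $\vartheta^*$. Fix $\Lambda>1$, take $S$ large in terms of $\Lambda$, and minimize $f$ over

$$(\vartheta,\epsilon)\in\mathcal B\times[\Lambda^{-1}S^{-1/2},\,\Lambda S^{-1/2}].$$

On this set, $\tau=1/\epsilon$. In the rest of the proof, implicit constants are absolute. Lemma A.1(3) gives

$$\frac1S\sum_{s<S}\mathbb E\|y^{[s]}-\bar y\|_2^2\lesssim\epsilon+\frac1{\epsilon S}.\tag{19}$$

Evaluating at $(\vartheta^*,S^{-1/2})$ and using Lemma A.2(3), we see that the minimizer has $\mathcal E\lesssim S^{-1/2}$. It remains to show that the minimizer is interior.

- By (19) and Lemma A.2(1), $\mathcal E-F(\vartheta)\to0$ uniformly as $S\to\infty$. Since $F$ has a positive minimum on $\partial\mathcal B$, the minimizer has $\vartheta\notin\partial\mathcal B$.
- The minimizer satisfies (11) and has $\sigma^2\asymp\epsilon$. By (18), $\epsilon\lesssim\mathcal E\lesssim S^{-1/2}$.
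- Let $g_*=f_{\rm bi}-\sum_kp_kH(q_k)>0$. The logits at position $t$ are within $\mathcal O(\epsilon t)$ of the bigram logits $u(x_t)$. Hence $\mathcal E_t\ge g_*/2$ for $t\le c/\epsilon$, with $c$ a small constant. It follows that $1/(\epsilon S)\lesssim\mathcal E$, so $\epsilon\gtrsim S^{-1/2}$.

For a sufficiently large $\Lambda$, the minimizer is therefore interior, and hence stationary. It has $\tau\asymp\sqrt S$ and $g=g_*-\mathcal O(S^{-1/2})$. ∎

## E FedAvg and FedProx Exit Proof

**Proof of Corollary 4.8:** The set $\mathcal W$ is compact and convex, and both $\tau$ and $\|V\|$ are bounded on it. By Lemma 4.5 and (4), there is $\kappa>0$ such that, for all large $S$,

$$W\in\mathcal W,\quad g(W)\ge g_0/2\quad\Longrightarrow\quad\|\nabla f(W)\|\ge\kappa.\tag{20}$$

In (5), the token at lag $j$ contributes a smooth coefficient times a product of $j-1$ gates. On $\mathcal W$, the first two parameter derivatives of this contribution are $\mathcal O(j^2e^{-\gamma\delta j})$. Every sequence gradient is therefore bounded by some $G$ and Lipschitz on $\mathcal W$, uniformly in $S$. This is the geometric-sum argument that Piaseczny et al. use for the plain layer.

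Put $\zeta=\eta E$, and take $c$ small enough that $\eta\mu\le1$. Consider a round in which all local iterates stay in $\mathcal W$. They then stay within $\zeta G$ of $W^r$, so

$$W^{r+1}-W^r=-\zeta\big(\nabla f(W^r)+n_r\big)+\mathcal O(\zeta^2).$$

Here $\nabla f(W^r)+n_r$ is the weighted average of the gradients of that round's sampled sequences, all evaluated at $W^r$. By smoothness,

$$f(W^{r+1})\le f(W^r)-\zeta\|\nabla f(W^r)\|^2-\zeta\langle\nabla f(W^r),n_r\rangle+C_3\zeta^2.\tag{21}$$

The variables $-\zeta\langle\nabla f(W^r),n_r\rangle\mathbf 1\{W^r\in\mathcal W\}$ are martingale differences bounded by $2\zeta G^2$. Let $T=\lceil2(\log D+g_0)/(\zeta\kappa^2)\rceil$. By the maximal Azuma–Hoeffding inequality, their first $T$ partial sums are all at most $g_0/2$ with probability at least $1-e^{-c/\zeta}$.

Suppose that this event holds and that no local iterate leaves $\mathcal W$ in the first $T$ rounds. Take $c$ small enough that $C_3\zeta\le\kappa^2/2$. Induction using (20) and (21) gives

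$$f(W^r)\le f(W^0)+g_0/2-r\zeta\kappa^2/2\qquad(r\le T).$$

At each step, this bound ensures $g(W^r)\ge g_0/2$, so that (20) applies again. At $r=T$, the right side is negative. This contradicts $f\ge0$.

For the last claim, take all gates equal to $1/2$, let $u$ be the optimal bigram logits, and set all $w_d(x)=w$. At $w=0$,

$$\partial_wL_t=-(2-2^{2-t})\sum_d\mathbb E\operatorname{Var}(q_{k,d}\mid x_t).$$

When two clients differ, this is bounded above by a negative constant for all $t\ge2$. The second derivative is bounded uniformly in $t$, and $L_1=f_{\rm bi}$. A small fixed $w>0$ therefore has gain bounded away from zero for all $S\ge2$. Choose $\mathcal W$ to contain a layer that realizes these coefficients. ∎

## F General Linear Recurrence Proof

**Proof of Theorem 4.9:** Couple the prefixes at positions $t$ and $S$ so that they share their last $t$ tokens and their target. The fading condition and Lemma A.2(1) give $|L_t-L_S|\le2B\rho^{t-1}$. Since $\dot f\le0$, identity (3) implies

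$$\mathcal I\le2B\tau/S.\tag{22}$$

Let $q$ be the distribution of the random client. The optimal bigram predictor is $\bar q=\mathbb E[q\mid x_t]$. From $\log z\le z-1$, we get

$$f_{\rm bi}-L_t\le\mathbb E\sum_d\pi_{t,d}\left(\frac{q_d}{\bar q_d}-1\right).\tag{23}$$

*Part 1.* Let $\Omega_t$ be the largest $\ell^1$ distance between the predictions for two length-$t$ prefixes with the same last token. Subtracting a function of $x_t$ from $\pi_t$ does not change the right side of (23). Hence $f_{\rm bi}-L_t\le\Omega_t/\nu$.

With probability at least $\nu^{2m+1}$, the two random prefixes of Lemma A.3 match a maximizing pair in their last $\min(m+1,t)$ tokens. The fading condition and Lemma A.3 then give

$$\Omega_t\le2B\rho^m+2\nu^{-2m-1}\sqrt{D\,\mathcal I_t}.$$

Average over $t$ and apply (22).

*Part 2.* Put $\beta_d'=\beta_d+\mathbf 1\{x_t=d\}$ and $|\beta'|=\sum_d\beta_d'$. By Dirichlet conjugacy,

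$$\bar q_d=\frac{\beta_d'}{|\beta'|},\qquad\mathbb E[q_d\mid x_1,\dots,x_t]=\frac{\beta_d'+\sum_{j<t}\mathbf 1\{x_j=d\}}{|\beta'|+t-1}.$$

Thus $|\beta'|q_d-\beta_d'$ and $\sum_{j<t}(\mathbf 1\{x_j=d\}-q_d)$ have the same conditional mean given $x_1,\dots,x_t$. The right side of (23) therefore equals

$$\sum_{j<t}\mathbb E\sum_d\frac{\pi_{t,d}\,(\mathbf 1\{x_j=d\}-q_d)}{\beta_d'}.$$

Given $q$, the token $x_j$ is independent of $(\pi_t^{(j)},x_t)$. We may thus replace $\pi_t$ by $\pi_t-\pi_t^{(j)}$ in the $j$-th term. For every integer $m\ge0$, this yields

$$(f_{\rm bi}-L_t)\min_d\beta_d\le\sum_{j<t}\mathbb E\|\pi_t-\pi_t^{(j)}\|_1\le\sqrt{2m\,\mathcal I_t}+B\tau\rho^m.$$

The last step uses the Pinsker and Cauchy–Schwarz inequalities for $t-j\le m$, and the fading bound $B\rho^{t-j-1}$ for the remaining terms.

Take $m=\lceil\tau\log S\rceil$, so that $m\le\tau\log(eS)$ and $\rho^m\le1/S$. Averaging over $t$ and applying (22) completes the proof. ∎
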